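# How Many Moves It Takes to Coalesce the Random Walks of a Reversible Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Put a pebble on every state of a finite, irreducible, reversible Markov chain, and repeatedly move a uniformly chosen pile one step, merging piles that meet. The expected number $W$ of moves until one pile remains measures the cost of exact sampling by coalescing coupling from the past. We show that $W$ is at least the mean hitting time $\tau$ and at most a universal constant times the cover time. More precisely, $W=O(h+\tau H)$, where $h$ is the maximum hitting time and $H$ is the entropy of the normalized relaxation times. For transitive reversible chains we find $W=\tau H+O(\tau\log(2+H))$. For every connected weighted graph, the worst value of $W$ per unit of total weight, over all ways of adding self-loops, is within constant factors of Talagrand's $\gamma_1$ functional of the resistance metric.

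## 1. Introduction

Propp and Wilson [15] gave several ways to draw an exact sample from the stationary distribution of an unknown $n$-state Markov chain. Cycle-popping uses $O(\tau)$ simulated steps, where $\tau$ is the mean hitting time. One version of coupling from the past (CFTP) uses $O(T_c)$ steps, where $T_c$ is the cover time. A second version, coalescing-CFTP, starts a pebble at each state and merges pebbles into piles as they meet. Its cost is the total number of pile-moves, which they bounded by $O(T_{\rm mix}\,n\log n)$.

This last bound looks unrelated to the other two. However, the cover time is also a count of pile-moves: if we always move the same pile, it collects the last pebble exactly when it has visited every state. So one may ask:

*Can it cost much more to share the moves at random among the piles than to let one pile make them all?*

For reversible chains it cannot. Let the *work* $W$ be the expected number of moves when each move is made by a uniformly chosen pile. In the notation of Table 1, sections 2–4 show that every irreducible reversible chain satisfies
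$$\tau\ \le\ W\ \le\ C(h+\tau H)\ \le\ C'\gamma_1(\kappa)\ \le\ C''T_c .$$
Here $\gamma_1(\kappa)$ is a generic chaining functional of the commute-time metric, defined in section 4. Throughout, $C,C',\dots$ are universal constants that may change from line to line.

Sections 5 and 6 show that the two intermediate quantities are the natural ones. On every weighted graph, self-loops can be added so that $W$ has the order of $\gamma_1(\kappa)$. On transitive reversible chains, $W/(\tau H)\to1$ whenever $H\to\infty$. For instance, $W$ is asymptotic to half the cover time on the two-dimensional torus. There are also transitive chains on which $W=O(T_c/\log\log n)$.

| Symbol | Meaning |
|---|---|
| $V$, $n$, $P$, $\pi$ | state space, its size ($n\ge2$), transition matrix, stationary distribution |
| $\tau$ | mean hitting time, $\sum_{x,y}\pi(x)\pi(y)E_xT_y$ |
| $h$ | maximum hitting time, $\max_{x,y}E_xT_y$ |
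| $T_c$ | expected cover time from the worst starting state |
| $\kappa(x,y)$ | commute time, $E_xT_y+E_yT_x$ |
| $t_1\ge\dots\ge t_{n-1}$ | reciprocals of the nonzero eigenvalues of $I-P$; their sum is $\tau$ |
| $H$ | $\sum_j(t_j/\tau)\log(\tau/t_j)$, which is less than $\log n$ |

Table 1: Parameters of a reversible chain. Logarithms are natural unless marked otherwise.

### 1.1. Two Simple Examples

On the complete graph with $k$ piles, a move causes a merger with probability $(k-1)/(n-1)$. Hence $W=(n-1)\sum_{i<n}1/i$.

On the cycle, consider the sum of the squared gaps between consecutive piles. It rises from $n$ to $n^2$, gaining 2 per move on average. Hence $W=n(n-1)/2$.

In both cases $W$ equals the cover time exactly.

### 1.2. History of Bounds for Coalescing Walks

Most of the literature concerns the *time* until coalescence, with all piles moving in parallel. Cox [6] analyzed tori. Oliveira [13] bounded the expected time by $O(h)$ for reversible chains, answering a question of Aldous and Fill [1]. Discrete-time bounds appear in [4], [11] and [14]. Coppersmith, Tetali, and Winkler [5] counted the moves of two tokens scheduled by an adversary.

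Oliveira also bounded the expected time to reach $k$ piles by $O(h/k+T_{\rm mix})$. Summing over $k$ gives the second line of Table 2. On the cycle, neither this bound nor that of [15] is better than $n^3$.

Bramson and Griffeath [2] found the asymptotic density of piles in $\mathbb Z^d$. Hermon, Li, Yao, and Zhang [9] proved density bounds for chains with symmetric rates. Their bounds are sharp up to constants on transitive chains, so the order of magnitude in our Theorem 9 is accessible from their work. Their exact asymptotics require transience hypotheses, which Theorem 9 does not.

Ding, Lee, and Peres [8] determined the cover time up to constants by means of Talagrand's $\gamma_2$ functional. Lehec [12] obtained $\gamma_1(\kappa)$ as a lower bound for the cover time by a simpler argument. Theorem 6 shows that $\gamma_1$ is the answer to a random walk problem of its own.

| Source | Number of pile-moves | Chains |
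|---|---|---|
| Propp, Wilson [15] | $O(T_{\rm mix}\,n\log n)$ | any, with synchronous moves |
| from Oliveira [13] | $O(h\log n+nT_{\rm mix})$ | reversible |
| sections 3 and 4 | $O(h+\tau H)\le O(T_c)$ | reversible |
| section 5 | $\Theta(\gamma_1(\kappa))$ | reversible, with worst self-loops |
| section 6 | $\tau H+O(\tau\log(2+H))$ | reversible and transitive |

Table 2: Summary of bounds on the work.

## 2. The Pebble Model and Coupling From the Past

Until section 7, all chains are irreducible and reversible. We let each pile move at the rings of its own rate-1 Poisson clock, so that each move is made by a uniformly chosen pile. A step along a self-loop counts as a move.

Let $N_s$ be the number of piles at time $s$, and let $T_{\rm coal}$ be the first time that $N_s=1$. Then
$$W=E\int_0^{T_{\rm coal}}N_s\,ds=W_0+ET_{\rm coal},\qquad\text{where}\quad W_0=\int_0^\infty(EN_s-1)\,ds .$$
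We will use Oliveira's theorem [13, Theorem 1.1] that $ET_{\rm coal}\le Ch$.

Put $P_s=e^{-s(I-P)}$. Let $\varphi_1,\dots,\varphi_{n-1}$ be eigenfunctions corresponding to $t_1,\dots,t_{n-1}$, orthonormal in $L^2(\pi)$. Write
$$\theta(s)=\operatorname{tr}P_s=1+\sum_je^{-s/t_j}.$$
The following identities are standard [1], and the integrand in the second is nonnegative:
$$\tau=\sum_jt_j,\qquad E_\pi T_z=\int_0^\infty\Big(\frac{P_s(z,z)}{\pi(z)}-1\Big)ds,\qquad \kappa(x,y)=\sum_jt_j\big(\varphi_j(x)-\varphi_j(y)\big)^2. \tag{1}$$

We run the sampler of [15, section 4] with these clocks. To make a random map, simulate the pebbles once to obtain $T_{\rm coal}$, and then simulate an independent copy for that length of time. The map sends each state to the final position of its pebble in the second run. Independent maps are composed as $f_{-1}\circ f_{-2}\circ\cdots$ until the composition is constant.

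Each map preserves $\pi$ and is constant with probability at least $1/2$. By [15, Theorem 1], the constant value of the composition therefore has law $\pi$.

**Theorem 1** *This sampler uses between $W$ and $5W$ steps of the chain on average, and $W\ge\tau$.*

**Proof:** The first run alone costs $W$. One map costs at most $2W+ET_{\rm coal}\le\frac52W$, and on average at most two maps are needed. Wald's identity gives the bound $5W$.

Pebbles that occupy their own starting states at time $s$ lie in different piles. Thus $EN_s\ge\theta(s)$, and $W\ge\int_0^\infty(\theta-1)=\tau$. $\square$

## 3. A Spectral Bound on the Work

In this section we show

**Theorem 2** *Every irreducible reversible chain satisfies $W\le C(h+\tau H)$.*

We bound the time needed to lose a fixed fraction of the piles. We cannot afford to wait for the chain to mix, so the estimate must hold from an arbitrary configuration.

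Fix $k$ distinct occupied states. Let $X$ and $X'$ be independent walks, each started uniformly on these states. The first lemma is a form of the second moment method.

**Lemma 3** *Let $Z\ge0$ be a symmetric function of two paths that vanishes unless they meet during $[0,t]$. Suppose that $EZ(\omega,X')\le1$ for every path $\omega$, and that for some $\alpha\in(0,1]$*
$$EZ(X,X')\ge\alpha,\qquad EZ(X,X')^2\le\alpha^2k/4 .$$
*Then the expected number of mergers by time $t$ is at least $\alpha^2k/20$.*

**Proof:** Run independent walks $X^1,\dots,X^k$ from the occupied states. As in [13], declare a walk dead when it meets a living walk of smaller index. The living walks have the law of the piles. Let $D$ be the set of walks dead at time $t$. If two paths meet by time $t$, at least one of them is in $D$.

Put $S_i=\sum_{j\ne i}Z(X^i,X^j)$, and let $\tilde X^i$ be an independent copy of $X^i$. By Cauchy–Schwarz,
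$$\sum_iEZ(X^i,\tilde X^i)\le\big(k\cdot k^2EZ(X,X')^2\big)^{1/2}\le\alpha k^2/2 .$$
Subtracting this from $k^2EZ(X,X')$ gives $E\sum_iS_i\ge\alpha k^2/2$.

Given $X^i$, the variable $S_i$ is a sum of independent terms and has mean at most $k$. Therefore
$$E\sum_iS_i^2\le k^3+k^2EZ(X,X')^2\le\tfrac54k^3 .$$
Finally,
$$\sum_iS_i\le2\sum_{i\in D}S_i\le2|D|^{1/2}\Big(\sum_iS_i^2\Big)^{1/2}.$$
Taking expectations and applying Cauchy–Schwarz gives $\alpha^2k^4/4\le5k^3E|D|$. $\square$

From now on $\alpha=1/400$ and $\delta=\alpha^2/20$.

**Lemma 4** *Suppose $\Lambda\ge2$ and $\sigma>0$ satisfy $\Lambda\theta(\sigma)\le\delta k$, and*
$$t\ \ge\ \frac2\delta\Big(\frac h{k\Lambda^4}+\frac1k\int_0^\sigma\theta(r)\,dr+\sigma\Lambda\Big). \tag{2}$$
*From any configuration of $k$ piles, the expected number of mergers by time $t$ is at least $\delta k$.*

**Proof:** Let $\mu_s$ be the law of $X_s$, which is everywhere positive for $s>0$. Put $u_s=\mu_s/\pi$ and $U_s=u_s(X_s)$. For $\{0,1\}$-valued path functionals $\xi_s$, to be chosen below, let
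$$Z(\omega,\omega')=\frac1t\int_0^t\frac{\mathbf 1\{\omega_s=\omega'_s\}\,\xi_s(\omega)\,\xi_s(\omega')}{\mu_s(\omega_s)}\,ds .$$
Then $EZ(\omega,X')\le1$. Writing $\xi_s$ for $\xi_s(X)$, we have by Cauchy–Schwarz
$$EZ(X,X')=\frac1t\int_0^t\sum_z\frac{\Pr[X_s=z,\ \xi_s=1]^2}{\mu_s(z)}\,ds\ \ge\ \Big(\frac1t\int_0^tE\xi_s\,ds\Big)^2. \tag{3}$$
Moreover,
$$EZ(X,X')^2=\frac2{t^2}\iint_{0<s<s'<t}\sum_{z,z'}\frac{\Pr[X_s=z,\ X_{s'}=z',\ \xi_s=\xi_{s'}=1]^2}{\mu_s(z)\,\mu_{s'}(z')}\,ds\,ds'. \tag{4}$$
With $r=s'-s$, the $(z,z')$ term of (4) is at most
$$\frac{\mu_s(z)P_r(z,z')^2}{\mu_{s'}(z')}=P_r(z,z')P_r(z',z)\,\frac{u_s(z)}{u_{s'}(z')}, \tag{5}$$
where the equality is reversibility. Without the last ratio, these terms would sum to $\theta(2r)$. We choose $\xi_s$ to control that ratio.

For each $s>0$ we have $\Pr[U_s<1/2]\le1/2$. Cut $[1/2,\infty)$ into five intervals at the points $\Lambda^i/2$, for $1\le i\le4$. One of these intervals, $I$, satisfies
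$$\frac1t\int_0^t\Pr[U_s\in I]\,ds\ge\frac1{10}.$$

*Case 1: $I=[\Lambda^4/2,\infty)$.* Take $\xi_s=\mathbf 1\{U_s\in I\}$. Then (3) is at least $\alpha$. By (5), the sum inside (4) is at most
$$\frac2{\Lambda^4}\sum_z\mu_s(z)\frac{P_{2r}(z,z)}{\pi(z)} .$$
By (1), its integral over $0<r<t$ is at most $2\Lambda^{-4}(t+h/2)$. Since $1\le\Lambda\theta(\sigma)\le\delta k$, we obtain
$$EZ(X,X')^2\le1+\frac{2h}{t\Lambda^4}\le2\delta k .$$

*Case 2: the endpoints of $I$ have ratio $\Lambda$.* Let $\xi_s=1$ when $U_s\in I$ and $U_{s'}\ge U_s/4$ for all $s'\in[s,s+\sigma]$. In each nonzero term of (4), the ratio in (5) is at most 4 if $r\le\sigma$, and at most $\Lambda$ in any case. Since $\theta$ is decreasing,
$$EZ(X,X')^2\le\frac8t\int_0^\sigma\theta(r)\,dr+\Lambda\theta(\sigma)\le5\delta k .$$

It remains to show that the extra condition in $\xi_s$ seldom fails. The process $M_s=1/U_s$ is a nonnegative martingale when time is read backwards. Indeed, for $0<s<s'$, its conditional mean given $X_{s'}=z'$ and the path after time $s'$ is
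$$\sum_z\frac{\mu_s(z)P_{s'-s}(z,z')}{\mu_{s'}(z')}\cdot\frac{\pi(z)}{\mu_s(z)}=\frac{\pi(z')}{\mu_{s'}(z')} .$$

For $a>0$, let $K_a$ be the largest number of disjoint intervals $[s,s']$ with $M_s\le a$ and $M_{s'}\ge2a$. Between consecutive such intervals, the backward martingale makes an upcrossing of $[a,2a]$. Doob's inequality bounds the expected number of these upcrossings by 1, so $EK_a\le2$. The times $s$ that begin such an interval of length at most $\sigma$ contain at most $K_a$ points mutually more than $\sigma$ apart. They therefore have measure at most $2\sigma K_a$.

Write the condition $U_s\in I$ as $b<M_s\le\Lambda b$. If it holds and $\xi_s=0$, then $s$ begins such an interval, with $a$ the least number of the form $2^ib$ that is at least $M_s$. There are at most $\lceil\log_2\Lambda\rceil\le\Lambda$ possible values of $a$. Hence the expected measure of the discarded times is at most $4\sigma\Lambda\le t/20$. It follows that (3) is at least $(1/20)^2=\alpha$.

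In both cases the second moment is at most $5\delta k=\alpha^2k/4$, so Lemma 3 applies. $\square$

**Proof of Theorem 2:** Let $y_m=\delta2^m/\sqrt m$. Fix a universal $m_0\ge4$ such that $y_m\ge2^{m/2}$ for all $m\ge m_0$. The work done while $N_s<2^{m_0}$ is at most $2^{m_0}ET_{\rm coal}\le Ch$.

Now let $m\ge m_0$ and $k=2^m\le n$. Take $\Lambda=\sqrt m$, define $\sigma_m>0$ by $\theta(\sigma_m)=y_m$, and let $t$ be the right side of (2). The hypotheses of Lemma 4 remain true when $k$ is increased.

Starting when $N_s$ is first below $2k$, divide time into rounds of length $t$. Each round that begins with at least $k$ piles has at least $\delta k$ mergers in conditional expectation. Fewer than $2k$ mergers remain, so the expected number of such rounds is at most $2/\delta$. The work done while $k\le N_s<2k$ is therefore at most $4kt/\delta$. Summing over $m$,
$$W\le Ch+C\sum_m\Big(\frac h{m^2}+\int_0^{\sigma_m}\theta+m\,y_m\sigma_m\Big).$$

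We have $s\le\sigma_m$ exactly when $y_m\le\theta(s)$, and this implies $m\le2\log_2\theta(s)$. Also $y_{m+1}\ge\sqrt2\,y_m$. Writing $\sigma_m=\int_0^{\sigma_m}ds$ and exchanging sum and integral, we get
$$W\le Ch+C\int_0^\infty\theta\log\theta .$$

Finally, $\int\log\theta\le\int(\theta-1)=\tau$. Since $\theta(s)\le1+\tau/s$,
$$\int_0^\infty(\theta-1)\log\theta\ \le\ \sum_jt_j\int_0^\infty e^{-x}\log\Big(1+\frac\tau{t_jx}\Big)dx\ \le\ \tau H+C\tau .$$
As $\tau\le h$, the theorem follows. $\square$

## 4. Comparison with the Cover Time

Put $n_0=1$, and $n_m=2^{2^m}$ for $m\ge1$. For a metric $d$ on $V$, define
$$\gamma_1(d)=\inf\ \max_x\sum_{m\ge0}2^m\,d(x,S_m),$$
where the infimum is over sequences of nonempty sets $S_m\subseteq V$ with $|S_m|\le n_m$. Define also
$$\gamma_2(d)=\inf\ \max_x\sum_{m\ge0}2^{m/2}\operatorname{diam}A_m(x).$$
This infimum is over successively refining partitions, the $m$th having at most $n_m$ cells, and $A_m(x)$ is the cell containing $x$.

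The theorem of Ding, Lee, and Peres [8, Theorem 1.9] states that every irreducible reversible chain satisfies
$$C^{-1}\gamma_2(\sqrt\kappa)^2\le T_c\le C\gamma_2(\sqrt\kappa)^2 . \tag{6}$$

**Theorem 5** *Every irreducible reversible chain satisfies $h+\tau H\le5\gamma_1(\kappa)$. Consequently*
$$W\le C\gamma_1(\kappa)\le C'T_c .$$

**Proof:** The term $m=0$ gives $h\le\max\kappa\le2\gamma_1(\kappa)$.

Let $v_x=(\sqrt{t_j}\,\varphi_j(x))_j$, so that $|v_x-v_y|^2=\kappa(x,y)$ by (1). Under $\pi$ these vectors have mean zero and covariance $\operatorname{diag}(t_j)$. Their mean squared distance from any affine subspace of dimension $i$ is thus at least $\sum_{j>i}t_j$. Applying this to the affine hull of $\{v_y:y\in S_m\}$ gives
$$\sum_{j\ge n_m}t_j\le\sum_x\pi(x)\,\kappa(x,S_m).$$

Multiply by $2^m$ and sum. Since $\sum_{m:\,n_m\le j}2^m\ge\frac12\log_2(j+1)$, we get
$$\sum_jt_j\log_2(j+1)\le2\gamma_1(\kappa).$$
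Gibbs' inequality, with comparison weights $1/(j(j+1))$, now yields
$$\tau H\le2\sum_jt_j\log(j+1)\le3\gamma_1(\kappa).$$
This proves the first assertion, and Theorem 2 gives $W\le C\gamma_1(\kappa)$.

The inequality $\gamma_1(\kappa)\le CT_c$ is in [12]. It also follows from (6). Choose one point in each cell, and bound a sum of squares by the square of the sum; this shows $\gamma_1(\kappa)\le\gamma_2(\sqrt\kappa)^2$. $\square$

## 5. The Worst Placement of Self-Loops

Propp and Wilson attach two chains to a weighted graph, which differ by self-loops. Here we allow all choices of self-loops.

Let $G$ be a connected undirected graph with edge weights $c_{xy}$ and effective resistance metric $R$. Let $\Delta$ be the diameter of $R$. Add loops of arbitrary nonnegative weights, and let $\Omega$ be the sum of the resulting weighted degrees. The random walk then has $\kappa=\Omega R$.

By (6), $T_c/\Omega$ has order $\gamma_2(\sqrt R)^2$ whatever the loops are. The work is more sensitive to them, so we define
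$$W^*(G)=\sup_{\text{loops}}W/\Omega .$$

**Theorem 6** *Every connected weighted undirected graph satisfies*
$$C^{-1}\gamma_1(R)\le W^*(G)\le C\gamma_1(R).$$

The upper bound is Theorem 5. For the lower bound we place heavy loops on a well-separated set of vertices.

We use three standard facts about electrical networks. First, $|\psi(x)-\psi(y)|^2$ is at most $R(x,y)$ times the Dirichlet energy of $\psi$. Second, for any $L\subseteq V$ there is a *reduced network* on $L$, with weights $\tilde c$. It describes the walk watched on $L$, and it has the same effective conductances between subsets of $L$ as $G$ does. Third, by Foster's theorem, the sum of $\tilde c_{xy}R(x,y)$ over unordered pairs in $L$ is $|L|-1$.

A *cut tree* is a rooted tree of subsets of $V$ whose leaves are singletons. Each other node $B$ is partitioned by its $M_B\ge2$ children and carries a number $r_B>0$, subject to two conditions:

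1. For each child $B'$, the effective conductance between $B'$ and $B\setminus B'$ is at most $1/r_B$.
2. For each child $B'$ that is not a leaf, $r_{B'}\le r_B/4$.

Condition 1 implies $r_B\le\operatorname{diam}B$. The *value* of the tree is the minimum, over $x$ in the root, of $\sum_{B\ni x}r_B\log M_B$. The sum runs over non-leaf nodes. Let $F(A)$ be the supremum of the values of cut trees whose root is contained in $A$. This function is finite, nonnegative, and increasing in $A$.

**Lemma 7** $\Delta+F(V)\le CW^*(G)$.

**Proof:** Let $\nu$ be a positive probability vector on a set $L\subseteq V$. Let $\tilde N_s$ count the piles for the chain on $L$ with jump rates $\tilde c_{xy}/\nu(x)$. We claim that
$$W^*(G)\ge\int_0^\infty(E\tilde N_s-1)\,ds . \tag{7}$$

To see this, add loops only on $L$, giving each $x\in L$ weighted degree $K\nu(x)$. Let $K\to\infty$, so that $\Omega/K\to1$. Keep only the pebbles that start in $L$, and measure time in units of $K$.

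A pile leaves a state of $L$ at a rate independent of $K$. It is back in $L$ after expected time $O(1/K)$. So on a bounded time interval, the probability that another pile changes state during such an excursion tends to zero. Outside this event, each excursion acts as one jump of the reduced chain. The number of piles at time $s$ thus converges in law to $\tilde N_s$, and Fatou's lemma gives (7).

Taking $\nu$ uniform on two points at distance $\Delta$ gives $W^*(G)\ge\Delta/4$.

Now take a cut tree with root $L$, where $|L|\ge2$. Define $\nu$ by dividing the mass of each node equally among its children. Call a non-leaf node $B$ *active* at time $s$ if
$$\nu(B)r_B/M_B<s\le\nu(B)r_B .$$
A node becomes active only after its descendants have ceased to be active. Hence the nodes active at any one time are disjoint.

The total weight of the edges joining two sets is at most their effective conductance. Applying conditions 1 and 2 to the ancestors of $B$ gives
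$$\tilde c(B,L\setminus B)\le\frac1{r_B}\Big(\frac14+\frac1{16}+\cdots\Big)=\frac1{3r_B}.$$

Suppose $B$ is active at time $s$. Give each pebble the $\nu$-mass of its starting state. Let $w_y$ be the total mass of the pebbles that stay in $B$ throughout $[0,s]$ and end at $y$. A stationary walk exits $B$ at rate $\tilde c(B,L\setminus B)$, so
$$E\sum_yw_y\ge\nu(B)-\frac s{3r_B}\ge\tfrac23\nu(B).$$

The quantity $E\sum_yw_y^2$ is the probability that two pebbles with independent $\nu$-distributed starting states stay in $B$ and end together. Until they meet, they move as independent stationary walks. Either they start in the same child of $B$, or one of them jumps from a child of $B$ into the sibling holding the other. Therefore
$$E\sum_yw_y^2\le\frac{\nu(B)^2}{M_B}+2s\sum_{B'}\tilde c(B\setminus B',B')\,\nu(B')\le\frac{3s\,\nu(B)}{r_B},$$
where $B'$ runs over the children of $B$.

By Cauchy–Schwarz, the expected number of piles in $B$ is at least $4\nu(B)r_B/(27s)$. Integrate over the active times of $B$, all of which are at most $r_L\le\Delta$, and sum over $B$:
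$$\int_0^\Delta E\tilde N_s\,ds\ge\frac4{27}\sum_B\nu(B)\,r_B\log M_B .$$
The last sum is at least the value of the tree. By (7), $W^*(G)\ge\frac4{27}F(V)-\Delta$. Together with $W^*(G)\ge\Delta/4$, this proves the lemma. $\square$

The next lemma builds cut trees. Its use of Foster's theorem to find points that are far from all the others at once follows [8]. Balls are closed and are taken in the metric $R$.

**Lemma 8** *Suppose $a_1,\dots,a_M$ are at mutual distance at least $r$, and $Y_i$ is a nonempty subset of $\operatorname{Ball}(a_i,r/128)$. Then*
$$F\Big(\bigcup_iY_i\Big)\ge\frac r{32}\log M+\min_iF(Y_i).$$

**Proof:** We may assume $M\ge2$. Let $g_i$ be the effective conductance between $a_i$ and the set of the other $a_j$. Foster's theorem gives $\sum_ig_i\le2(M-1)/r$. Hence at least $(M+1)/2\ge\sqrt M$ indices satisfy $g_i\le4/r$. Call these indices good.

For good $i$, let $\psi$ be the voltage that is 1 at $a_i$ and 0 at the other $a_j$. Its energy is $g_i$, so
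$$|\psi(x)-\psi(a_j)|^2\le1/32\qquad\text{for every }j\text{ and every }x\in Y_j .$$
Thus $2\psi-\frac12$ is at least 1 on $Y_i$ and at most 0 on the other $Y_j$. By Dirichlet's principle, the effective conductance between $Y_i$ and the union of the others is at most $16/r$.

Take a nearly optimal cut tree in each good $Y_i$. Join these trees under a new root $B$, the union of their roots, with $r_B=r/16$. We have just checked condition 1. Condition 2 holds because $\operatorname{diam}Y_i\le r/64$. The new root adds at least $(r/16)\log\sqrt M$ to the value. $\square$

**Proof of Theorem 6:** By Lemma 7 it suffices to show $\gamma_1(R)\le C(\Delta+F(V))$. We use Talagrand's greedy partitioning argument [16].

Put $\rho_k=256^{-k}\Delta$. We construct refining partitions whose level-$k$ cells have diameter at most $\rho_k$, starting from the single cell $V$.

To split a level-$k$ cell $A$, set $D_1=A$. While $D_\ell$ is nonempty, choose $a_\ell\in D_\ell$ to maximize $F(Y_\ell)$, where
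$$Y_\ell=D_\ell\cap\operatorname{Ball}(a_\ell,\rho_{k+2}).$$
Make $D_\ell\cap\operatorname{Ball}(a_\ell,\rho_{k+1}/2)$ a new cell with label $\ell$, and remove it from $D_\ell$ to get $D_{\ell+1}$.

Let $A_k(x)$ be the level-$k$ cell containing $x$, and let $\ell_k(x)$ be its label. When $A_k(x)$ is split, $x$ is a candidate for $a_i$ at every step $i\le\ell_{k+1}(x)$. Hence $F(Y_i)\ge F(A_{k+2}(x))$ at all these steps. Lemma 8, with $r=\rho_{k+1}/2$, gives
$$F(A_k(x))\ge\frac{\rho_{k+1}}{64}\log\ell_{k+1}(x)+F(A_{k+2}(x)).$$
Summing over $k$,
$$\sum_{k\ge1}\rho_k\log\ell_k(x)\le128F(V). \tag{8}$$

Give the level-0 cell weight 1. Give a cell with label $\ell$ the weight of its parent divided by $4\ell^2$. The weights over all levels sum to at most 2. Form $S_m$ by choosing one point from each cell of weight at least $2^{1-2^m}$. Then $|S_m|\le n_m$.

Given $x$ and $m$, let $k$ be the last level at which $A_k(x)$ has at least this weight. Then
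$$R(x,S_m)\le\rho_k\qquad\text{and}\qquad2^m<1+\sum_{i=1}^{k+1}\log_2\big(4\ell_i(x)^2\big).$$
Grouping the indices $m$ according to $k$, we find
$$\sum_m2^mR(x,S_m)\le2\sum_{k\ge0}\rho_k\Big(1+\sum_{i=1}^{k+1}\log_2\big(4\ell_i(x)^2\big)\Big)\le C\Big(\Delta+\sum_{i\ge1}\rho_i\log\ell_i(x)\Big).$$
Now apply (8). $\square$

## 6. Sharp Asymptotics for Transitive Chains

A chain is *transitive* if the permutations of $V$ that preserve $P$ act transitively. For such chains we can identify the leading constant.

**Theorem 9** *Every irreducible, reversible, transitive chain satisfies*
$$|W-\tau H|\le C\tau\log(2+H).$$

The proof uses the dual voter model. The classical test function for the complete graph depends only on the size of a faction. We add a quadratic correction and impose concavity or convexity in each coordinate, in the spirit of Burkholder's method [3].

**Proof:** We have $h\le2\max_zE_\pi T_z=2\tau$ (see [9, (1.11)]). So $ET_{\rm coal}\le C\tau$, and it suffices to estimate $W_0$.

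*The voter model.* Each voter $x$ starts with its own opinion. At rate 1 it copies a voter drawn from $P(x,\cdot)$. By duality, the number of opinions alive at time $s$ has the law of $N_s$.

For $f:V\to[0,1]$, write $p=\sum_x\pi(x)f(x)$ and $\hat f_j=\langle f,\varphi_j\rangle_\pi$. Let $f^z_s$ be the indicator of the voters holding opinion $z$ at time $s$. With $g(f)=\mathbf 1\{f\ne0\}-p$, we have
$$W_0=\sum_zE\int_0^\infty g(f^z_s)\,ds .$$
If $f$ is a nonzero indicator, then $g(f)=1-p=\sum_j\hat f_j^2/p$.

Let $\Phi$ be a $C^2$ function on $[0,1]^V$ that vanishes at the constant functions 0 and 1. Put
$$\mathcal D\Phi(f)=-\frac d{ds}\Phi(P_sf)\Big|_{s=0}.$$
Coordinate $x$ of an indicator $f$ flips at rate $|Pf(x)-f(x)|$, in the direction of $Pf(x)-f(x)$. So if $\Phi$ is concave in each coordinate, the voter generator applied to $\Phi$ is at most $-\mathcal D\Phi$. Dynkin's formula then gives
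$$\sum_zE\int_0^\infty\mathcal D\Phi(f^z_s)\,ds\le\sum_z\Phi(\mathbf 1_z). \tag{9}$$
If $\Phi$ is convex in each coordinate, the inequality is reversed.

*Blocks of eigenvalues.* For $b\ge0$, let
$$J_b=\{j:2^{-b-1}<t_j/\tau\le2^{-b}\},$$
and discard the empty blocks. Put $d_b=|J_b|$ and $\tau_b=\sum_{j\in J_b}t_j$. Let $H'$ be the entropy of the vector $(\tau_b/\tau)$. Then
$$\sum_b\tau_b\,b\log2\le\tau H,\qquad\tau H\le\tau H'+\sum_b\tau_b\log d_b,\qquad H'\le C\log(2+H). \tag{10}$$
The first inequality follows from the definition of $J_b$, and the second from the chain rule for entropy. The third follows from the first, because a law on the nonnegative integers with mean $\bar b$ has entropy at most $1+\log(1+\bar b)$.

By transitivity, the sum of $\varphi_j(x)^2$ over an eigenspace equals its dimension, for every $x$. It follows that $\sum_{j\in J_b}\hat f_j^2\le d_bp^2$. It also follows that the vector $v_b(x)=(\sqrt{t_j}\,\varphi_j(x))_{j\in J_b}$ has squared length $\tau_b$.

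Let $U_b=\sum_x\pi(x)f(x)v_b(x)$. The triangle inequality gives $|U_b|\le p\sqrt{\tau_b}$. Parseval's identity gives $|U_b|^2\le2p\tau_b/d_b$. Thus
$$|U_b|\le p\sqrt{\tau_b}\,\eta_b(p),\qquad\text{where}\quad\eta_b(p)=\min\Big(1,\sqrt{2/(d_bp)}\Big).$$

*Test functions.* For positive numbers $a_b$ to be chosen, set
$$Q(f)=\sum_b\frac{|U_b|^2}{2(p+a_b)},\qquad\text{so that}\qquad\mathcal DQ(f)=\sum_b\sum_{j\in J_b}\frac{\hat f_j^2}{p+a_b}.$$
The second derivative of $Q$ with respect to the variable $\pi(x)f(x)$ is
$$\sum_b\frac1{p+a_b}\,\Big|v_b(x)-\frac{U_b}{p+a_b}\Big|^2 .$$
This lies between $\beta_-(p)$ and $\beta_+(p)$, where
$$\beta_\pm(p)=\sum_b\tau_b\,\frac{1\pm3\eta_b(p)}{p+a_b}.$$

Let $\phi_\pm$ solve $\phi_\pm''=-\beta_\pm$ with $\phi_\pm(0)=\phi_\pm(1)=0$, and put $\Phi_\pm=Q+\phi_\pm(p)$. In each coordinate, $\Phi_+$ is concave and $\Phi_-$ is convex. Both vanish at the constant functions 0 and 1. Since $P_s$ preserves $p$, we have $\mathcal D\Phi_\pm=\mathcal DQ$.

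As $\pi$ is uniform, the Green function of the unit interval gives
$$\sum_z\Phi_\pm(\mathbf 1_z)=\sum_zQ(\mathbf 1_z)+\int_0^1\min\big((n-1)p,\,1-p\big)\,\beta_\pm(p)\,dp . \tag{11}$$
The first term on the right lies in $[0,\tau/2]$. Splitting the range of integration at $2/d_b$ shows that
$$\int_0^1\frac{\eta_b(p)}{p+a_b}\,dp\le\log\Big(1+\frac2{a_bd_b}\Big)+2 . \tag{12}$$

*Lower bound.* Take $a_b=1/d_b$, which exceeds $1/n$. On indicators, $\mathcal DQ\le g$. Also
$$\int_{a_b}^1\frac{1-p}{p+a_b}\,dp\ge\log d_b-2 .$$
The reversed form of (9), together with (10)–(12), gives
$$W_0\ge\sum_b\tau_b(\log d_b-12)\ge\tau(H-H'-12).$$

*Upper bound.* Take $\varepsilon=1/(8+H)$ and $a_b=\varepsilon^22^{-b}$. For a nonzero indicator $f$,
$$g(f)-\mathcal DQ(f)=\frac1p\sum_b\frac{a_b}{p+a_b}\sum_{j\in J_b}\hat f_j^2 .$$
The blocks with $2^{-b}\le p/\varepsilon$ contribute at most $\varepsilon g(f)$.

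In the other blocks $t_j/\tau>p/(2\varepsilon)$, so together they contain at most $2\varepsilon/p$ indices. They therefore contribute at most $2\varepsilon$. Such blocks exist only if $p<\varepsilon$, and then $2\varepsilon\le3\varepsilon g(f)$.

Hence $\mathcal DQ\ge(1-4\varepsilon)g$ on indicators. By (9), (11) and (12),
$$(1-4\varepsilon)W_0\le\frac\tau2+\sum_b\tau_b\Big[\log\Big(1+\frac1{a_b}\Big)+3\log\Big(1+\frac2{a_bd_b}\Big)+6\Big].$$
Using $a_bd_b\ge\varepsilon^2\tau_b/\tau$ and (10), we bound the right side by
$$\tau\big(H+3H'+8\log(1/\varepsilon)+C\big).$$
Since $(1-4\varepsilon)^{-1}\le1+8\varepsilon$ and $\varepsilon H\le1$, the last inequality in (10) completes the proof. $\square$

*Tori.* Consider simple random walk on the $d$-dimensional torus with equal sides and $n$ vertices, with $d$ fixed. Then $t_j$ has order $(n/j)^{2/d}$. For $d\ge3$ this gives $H\sim\log n$. For $d=2$, the ratio $jt_j/n$ is asymptotically constant when $1\ll j\ll n$, which gives $H\sim\frac12\log n$.

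In both cases $T_c\sim\tau\log n$ [1] [7]. Thus $W\sim T_c$ for $d\ge3$, and $W\sim T_c/2$ for $d=2$, as the densities in [2] would suggest.

*A transitive chain with little work.* The following example uses doubly exponential branching, as in [10]. Let $V=\prod_{m=1}^M\{1,\dots,n_m\}$, so that $M$ has order $\log\log n$. Put $D_m=n_1\cdots n_m$, with $D_0=1$, and $K=2^MD_M$. With probability $q_m$, a step resamples coordinates $m,\dots,M$ uniformly, where
$$q_1+\dots+q_m=2^mD_m/K .$$

The relaxation time $K/(2^mD_m)$ has multiplicity $D_m-D_{m-1}$. Hence $\tau$ has order $K$, and $H=O(M)$. Theorem 9 gives $W=O(KM)$.

By (1), two states that differ somewhere in their first $m+1$ coordinates have commute time at least $K2^{-m}$. So for $0\le m<M$, at least half of all states are this far from any given set of $n_m$ states. Averaging over states gives $\gamma_2(\sqrt\kappa)\ge M\sqrt K/2$. By (6), $W=O(T_c/\log\log n)$.

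## 7. Caveats and Comments

Reversibility is needed in Theorem 5. On the directed cycle the cover time is $n-1$. The gap calculation of subsection 1.1 still applies after averaging over the chosen pile, so $W=n(n-1)/2$.

Transitivity is needed for the lower bound in Theorem 9. On the star, $\tau H\sim n\log n$. But a vacant center is filled in one move, and when the center is occupied the next move causes a merger with probability at least $1/2$. Thus $W\le4n$.

The term $h$ in Theorem 2 cannot be replaced by $\tau$. Consider the walk on a path that steps left with probability $2/3$ and right with probability $1/3$, holding at the ends. Its spectral gap is bounded below, so $\tau+\tau H=O(n\log n)$. Away from the ends, the distance between two pebbles is a symmetric simple random walk. Adjacent pebbles in the middle third are therefore still apart at time $n/10$ with probability of order $n^{-1/2}$. Piles keep their order, so $W$ is at least of order $n^{3/2}$.

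Our results concern piles that move one at a time. We have not treated the synchronous updates of [15]. The bound of [15] also covers nonreversible chains, and it can be smaller than ours when $h$ is very large.

## Open Problems

Does $W\le T_c$ hold, with constant 1, for every reversible chain? Complete graphs and cycles give equality.

Theorem 6 determines the order of the work for the worst self-loops. Is there a comparable geometric formula for each fixed reversible chain? By the examples in section 7, it would sometimes be far below $\tau H$ and sometimes far above.

Finally, can the error term in Theorem 9 be reduced to $O(\tau)$?
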